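# THE PRICE OF LOCAL ACCURACY: AN EXACT COVERAGE FRONTIER FOR SHARED-FUTURE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared-Future Polar Sampling (SFPS) compares $m$ candidate segments by importance sampling on common continuations. It draws each token from the proposal with the least one-step mean-squared error. We determine what such local accuracy costs over a whole continuation. Call a proposal *$c$-accurate* if its one-step error is within a factor $c$ of the minimum at every prefix. For equally weighted candidates, in the worst case over models and horizons, the probability that a $c$-accurate proposal can guarantee to a set of normalized target mass $\delta$ is exactly $\delta^{\sigma_m(c)}$. The exponent is explicit. It equals $\sqrt m$ at $c=1$, has order $\sqrt{m/c}$ for $c\le m$, and first reaches one at $c=m$. The lower bound holds for proposals that know the entire model, and a rule that reads only next-token probabilities attains it. In the same worst case, for a power $\alpha>1$ and fixed $m\ge5$, SFPS needs $\Theta(\delta^{-\sqrt m})$ continuations to resolve a normalized margin $\delta$. No coupling or readout of its continuations improves this order, whereas any $c>m/4$ permits $O(\delta^{-2})$. We also find the exact exponent in the limit where each token carries vanishing evidence. For $c<m$, it still has order $\sqrt{m/c}$.

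## 1 INTRODUCTION

Why can a sampler that is optimal at every token miss likely continuations? SFPS (Anonymous, 2027) scores candidate segments by the future power sums that arise in power sampling (Karan & Du, 2025). It estimates all $m$ sums from the same $n$ continuations of length $H$. Two results support this design. Its polar token rule minimizes the one-step error, and its final mean-squared error is at most $(H+1)m^H/n$. The authors observe that one-step optimality does not imply path optimality, but they do not quantify the gap. Appendix A reviews other earlier work.

Can a better rule keep the one-step guarantee, even approximately, and still represent the future faithfully? We show that **accuracy at every prefix forces a sampler to neglect some likely futures**, and we compute the worst-case loss exactly. The obstruction comes from sharing. It appears in models where each candidate, sampled separately, has a zero-variance estimator.

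**From local accuracy to missed futures.** A rare token that identifies one candidate contributes heavily to the one-step error, so an accurate proposal must oversample it. We construct models that offer such a token repeatedly and restore the candidates' relative weights in between. The oversampling compounds, and the futures on which the candidates remain unresolved lose probability.

**From the obstruction to a matching rule.** The construction shows how far the polar weight of a token can be altered within the error budget. We define a new norm by using this alteration in full, up to a critical angle. Concavity shows that the resulting rule respects the budget on every token matrix. A supermartingale then shows that no model is worse than our construction.

**Contributions and results.** Theorems 3.1 and 4.2 give the exact worst-case frontier between one-step accuracy and coverage for equal candidate weights, including its constant. Theorem 5.1 gives a horizon-free bound on the mean estimation error. For $\alpha>1$ it also gives a lower bound for candidate selection, which matches in its dependence on the margin when $\sigma_m(c)>2$. Theorem 6.1 determines the exponent when token likelihood ratios tend to one.

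## 2 Local accuracy and coverage: what must be given up?

Fix $m\ge2$, a power $\alpha\ge1$, and positive weights $b_i$ summing to one. A *model* consists of a finite vocabulary, a horizon $H$, and next-token laws $p_i(x\mid h)$ for each candidate $i$ and continuation prefix $h$. Continuations that end early are padded with a deterministic token. SFPS estimates
$$W_i=b_iB_i,\quad B_i=\sum_{|y|=H}p_i(y)^\alpha,\qquad\text{by}\qquad \widehat W_i=\frac1n\sum_{j=1}^n\frac{b_ip_i(y_j)^\alpha}{G(y_j)}.$$
Here $G(y)=\prod_tg(y_t\mid y_{<t})$ is the shared proposal. Errors are measured by $\|v\|_b^2=\sum_iv_i^2/b_i$.

Powering introduces a common scale, which we remove. Put
$$\kappa_t=\max_{i,\ |h|=t-1}\sum_xp_i(x\mid h)^\alpha,\qquad \Gamma=\prod_{t=1}^H\kappa_t\le1,\qquad Q_i(x\mid h)=\frac{p_i(x\mid h)^\alpha}{\kappa_{|h|+1}}.$$
Multiplying along paths gives measures $Q_i$ of total mass $B_i/\Gamma\le1$. Their average $\bar Q=\frac1m\sum_iQ_i$ is the *normalized target mass*.

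A model is *balanced* if all the power sums at each position $t$ equal $\kappa_t$. In that case $Q_i$ is the sequence-level power distribution of candidate $i$. It is sampled exactly at token temperature $1/\alpha$, with constant importance weight. Every model is balanced when $\alpha=1$.

Write $|v|$ for the Euclidean norm, $L(v)=\sum_iv_i$, and $a(h)=(\sqrt{b_i}\,Q_i(h))_{i\le m}$. Proposals must give positive probability to each token with $a(hx)\neq0$. Up to a factor that does not depend on $g(\cdot\mid h)$, the one-step error of SFPS and its minimum are
$$\mathcal E_h(g)=\sum_x\frac{|a(hx)|^2}{g(x\mid h)}-\Big|\sum_xa(hx)\Big|^2,\qquad \mathcal E_h^*=\Big(\sum_x|a(hx)|\Big)^2-\Big|\sum_xa(hx)\Big|^2.\tag{1}$$
The polar rule $g(x\mid h)\propto|a(hx)|$ attains the minimum. A proposal is **$c$-accurate** if $\mathcal E_h(g)\le c\,\mathcal E_h^*$ whenever $a(h)\ne0$. It may depend arbitrarily on the history and the model.

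> **Research question: how much of the future can an accurate proposal cover?**
> If a set $A$ of continuations has target mass $\delta$, how large can a $c$-accurate proposal be sure to make $G(A)$?

The answer is a ratio of two functions of an angle. For $c\ge1$, set $T=\sqrt{c-1}$ and $\theta_m=\arccos m^{-1/2}$, and define
$$\ell(\beta)=\cos\beta+\sqrt{m-1}\,\sin\beta=\sqrt m\cos(\theta_m-\beta),\qquad \nu_c(\beta)=\exp\!\big(2\operatorname{arsinh}(T\sin\tfrac\beta2)\big).$$
Equivalently, $\nu_c(\beta)$ is the root $\nu\ge1$ of
$$\nu+\nu^{-1}-2\cos\beta=2c\,(1-\cos\beta).\tag{2}$$
The *coverage exponent* is
$$\boxed{\ \sigma_m(c)=\max_{0\le\beta\le\theta_m}\frac{\ell(\beta)}{\nu_c(\beta)}\ }\tag{3}$$

**Proposition 2.1** (Size of the exponent)**.** *We have $\sigma_m(1)=\sqrt m$, and $\sigma_m(c)=1$ exactly when $c\ge m$. For $1\le c\le m$,*
$$\frac{2}{3\sqrt3}\sqrt{\frac mc}\ \le\ \sigma_m(c)\ \le\ \sqrt{\frac mc}.$$

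We abbreviate $\sigma_m(c)$ to $\sigma$. Appendices B–E contain all proofs.

## 3 From local accuracy to missed futures

### 3.1 What the polar rule misses

Take equal weights and independent tokens, with $Q_i(0\mid h)=1-\epsilon$ and $Q_i(i\mid h)=\epsilon$. This model is balanced for every $\alpha$, by symmetry. Every candidate gives the all-zero continuation mass $\delta=(1-\epsilon)^H$. The polar rule gives it probability
$$\Big(\frac{1-\epsilon}{1-\epsilon+\sqrt m\,\epsilon}\Big)^H,$$
which tends to $\delta^{\sqrt m}$ as $H\to\infty$ with $\delta$ fixed. At $m=8$ and $H=96$, the candidate count and horizon of SFPS's default setting, a continuation of mass $0.1$ is drawn with probability about $0.0017$.

### 3.2 An obstruction for every accurate proposal

To obtain the sharp exponent for $c>1$, we let one candidate lead by an adjustable amount. For $0\le\beta\le\theta_m$, consider the unit vectors
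$$u_j(\beta)=\cos\beta\;e_j+\frac{\sin\beta}{\sqrt{m-1}}\sum_{i\ne j}e_i,\qquad L(u_j(\beta))=\ell(\beta).$$
The model alternates two steps.

1. A *leak* step splits $u_j(\beta)$ into a small piece $\epsilon e_j$ and a remainder. The small piece has target probability $\epsilon/\ell(\beta)$. Accuracy forces a proposal probability of at least $(1-o(1))\,\epsilon/\nu_c(\beta)$.
2. A *return* step splits the remainder into multiples of $u_1(\beta),\dots,u_m(\beta)$. It loses no target mass, and every outcome leads to another leak step.

The ratio of the two leak rates is the quantity maximized in Eq. (3).

**Theorem 3.1** (No accurate proposal has better coverage)**.** *Let $b$ be uniform, $\alpha\ge1$, $c\ge1$, $0<\delta<1$, and $K>1$. There are a balanced model and a set $A$ of continuations with $Q_i(A)=\delta$ for every $i$, such that every $c$-accurate proposal satisfies*
$$G(A)\le K\delta^{\sigma_m(c)}.$$

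The model and the set are chosen before the proposal. Knowing $A$, or having unlimited lookahead, therefore does not help.

## 4 From the obstruction to a matching rule

### 4.1 Spend the error budget on direction

For a nonzero vector $v\ge0$, let $\theta(v)\in[0,\theta_m]$ be its angle to $\mathbf 1=(1,\dots,1)$. Let $\beta_*$ attain the maximum in Eq. (3), and define
$$N_c(v)=|v|\,R\big(\theta_m-\theta(v)\big),\qquad R(\beta)=\begin{cases}\nu_c(\beta),&\beta\le\beta_*,\\ \ell(\beta)/\sigma,&\beta\ge\beta_*,\end{cases}\tag{4}$$
with $N_c(0)=0$. The **frontier rule** is $g(x\mid h)\propto N_c(a(hx))$.

At $c=1$ this is the polar rule. For $c\ge m$ we have $N_c=L$, which for uniform $b$ is the Mass baseline of Anonymous (2027). Each token weight is a function of $|a(hx)|$ and $L(a(hx))$, so the rule needs no additional model evaluations.

**Proposition 4.1** (The budget is respected)**.** *The frontier rule is $c$-accurate for every model, every $\alpha\ge1$, and every $b$.*

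### 4.2 Coverage at every horizon

**Theorem 4.2** (Matching coverage)**.** *For every model, $\alpha\ge1$, weights $b$, and set $A$ of continuations, the frontier rule satisfies*
$$\sum_i\sqrt{b_i}\,Q_i(A)\le\sqrt m\;G(A)^{1/\sigma_m(c)}.\tag{5}$$
*For uniform $b$, this reads $G(A)\ge\bar Q(A)^{\sigma_m(c)}$.*

Together, Theorems 3.1 and 4.2 give an identity. For uniform $b$, every $\alpha\ge1$, and $0<\delta<1$,
$$\inf_{\substack{\text{models},\ A\\ \bar Q(A)\ge\delta}}\ \ \sup_{c\text{-accurate }G}\ G(A)\ =\ \delta^{\sigma_m(c)}.$$
In particular, coverage proportional to target mass can be guaranteed exactly when $c\ge m$.

## 5 The complete horizon-free comparison

Algorithm 1 replaces the token rule of SFPS and keeps its row-sum readout.

> **Algorithm 1** Shared-future comparison with error budget $c$
>
> 1. Compute $\beta_*$ and $\sigma$ from Eq. (3).
> 2. Draw $n$ continuations token by token from $g(x\mid h)\propto N_c(a(hx))$, either independently or with the fresh randomized stratification of SFPS.
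> 3. Form $\widehat W$ and return $\arg\max_i\widehat W_i$.

**Theorem 5.1** (Number of shared futures)**.** *Let $r_n=n^{-1/\sigma}$ if $\sigma>2$, $r_n=\sqrt{(\log n)/n}$ if $\sigma=2$, and $r_n=n^{-1/2}$ if $\sigma<2$.*

*(a) There is a constant $C_\sigma$ such that, for every model, $\alpha\ge1$, weights $b$, and $n\ge2$, Algorithm 1 satisfies*
$$\mathbb E\|\widehat W-W\|_b\le C_\sigma\sqrt m\;\Gamma\,r_n.$$
*If $b$ is uniform and $B_J-B_i\ge\delta\Gamma$ for all $i\ne J$, it fails to return $J$ with probability at most $\sqrt2\,C_\sigma m\,r_n/\delta$.*

*(b) Let $b$ be uniform, $\alpha>1$, and $0<\delta<1/2$. There are $m$ models, identical before the last position, such that model $J$ has $B_J=\Gamma$ and $B_i=(1-\delta)\Gamma$ for $i\ne J$. Suppose a procedure knows this family and draws $n$ prefixes of length $H-1$ from any joint law whose marginals are $c$-accurate. It then reads all next-token laws at those prefixes and names a candidate. For some $J$, its probability of naming $J$ on model $J$ is at most*
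$$\frac1m+2n(2\delta)^{\sigma}.$$

Fix $m$ and $c$ with $\sigma>2$. In the setting of part (b), success probability $3/4$ at normalized margin $\delta$ therefore takes $\Theta(\delta^{-\sigma})$ continuations in the worst case. For SFPS with $m\ge5$, this is $\Theta(\delta^{-\sqrt m})$. Stratification, self-normalization, and weight truncation all fall under part (b). By Proposition 2.1, the frontier rule with any $c>m/4$ needs only $O(\delta^{-2})$ continuations.

## 6 Weak evidence

**Models without decisive tokens.** A leak token identifies a candidate outright. To test whether the obstruction depends on this, call a model *$\eta$-weak* if $Q_i(x\mid h)\le e^\eta Q_j(x\mid h)$ for all $i,j,x,h$.

Fix $\alpha\ge1$ and uniform $b$. Let $\sigma_m(c,\eta)$ be the infimum of the $\tau>1$ with the following property: for some constant $C$, every $\eta$-weak model has a $c$-accurate proposal with $\bar Q(A)\le C\,G(A)^{1/\tau}$ for all $A$. Define
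$$\Theta(q,c)=\arctan T+\int_T^\infty\frac{dy}{y^2+1+c(q-1)}.\tag{6}$$
As $q$ increases from $1$ to $\infty$, this decreases strictly from $\pi/2$ to $\arctan T$. For $c<m$, there is thus a unique $q^\circ>1$ with $\Theta(q^\circ,c)=\theta_m$. Put $\sigma_m^\circ(c)=q^\circ/(q^\circ-1)$.

**Theorem 6.1** (The frontier under weak evidence)**.** *For $1\le c<m$ and every $\eta>0$,*
$$\sigma_m(c,\eta)\ \ge\ \lim_{\eta'\downarrow0}\sigma_m(c,\eta')\ =\ \sigma_m^\circ(c)\ \ge\ \frac13\sqrt{\frac{m-1}{c}}.$$
*For the polar rule, $\sigma_m^\circ(1)=\big(1-(2\theta_m/\pi)^2\big)^{-1}$.*

**Numerical values.** Table 1 evaluates both formulas. With eight candidates, allowing 20% more one-step error already restores the $n^{-1/2}$ rate in Theorem 5.1(a).

Table 1: **Coverage exponents for $m=8$.**

| Error budget $c$ | 1 (polar) | 1.1 | 1.2 | 2 | 8 |
|---|---|---|---|---|---|
| All models, $\sigma_8(c)$ | 2.83 | 2.05 | 1.84 | 1.32 | 1 |
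| Weak evidence, $\sigma_8^\circ(c)$ | 2.46 | 1.86 | 1.69 | 1.26 | — |

**Scope.** The lower bounds use constructed models whose horizon and vocabulary may grow as the target mass shrinks. They make no prediction about benchmark accuracy. They require accuracy at every prefix, which is stronger than accuracy on average over sampled prefixes. Theorem 5.1(a) bounds the mean error, rather than its square, in units of $\Gamma$. It is a relative guarantee when the $B_i$ are comparable to $\Gamma$, as they are in all our hard models.

## A Related work

**One proposal for several targets.** Sampling in proportion to a vector norm is the classical optimum for summed variance (Llorente & Martino, 2025). Beh & Morio (2026) treat general convex error criteria. Hait (2026) trades the second moment of a shared proposal against a cap on its weights. These results optimize a single sampling distribution without a constraint at each prefix. Defensive mixtures (Hesterberg, 1995) give proportional coverage, so by Theorem 3.1 they cannot be $c$-accurate on all models when $c<m$.

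**Locally optimal power sampling.** Azizi et al. (2026) and Tomihari & Sato (2026) identify the one-step optimum for a single power target. Its remaining variance comes from fluctuating power sums. So does the gap in the one-candidate example of Anonymous (2027, Appendix G.1). Balanced models remove that source of error.

**Greedy sequential prediction.** The closest earlier phenomenon we know is due to Poland & Hutter (2005). Their normalized dynamic MDL predictor is the analogue of the polar rule for the maximum norm. For $m$ equally weighted models, its worst-case cumulative loss has order $m$, against $\log m$ for the Bayes mixture. Their Lemma 4 is the maximum-norm counterpart of our use of the monotonicity of $L-N$. They bound the expected loss of particular predictors. We bound the probability of every event and optimize over all proposals within an error budget.

**Martingale tools.** The potential in Appendix C.3 is of Azéma–Yor type (Azéma & Yor, 1979; Carraro et al., 2012), with a predictable norm in place of the running maximum. Its exponent $\sigma/(\sigma-1)$ is familiar from sharp reverse Hölder inequalities for $A_1$ weights (Bojarski et al., 1992). The hard model of Appendix E is a discrete spider in the sense of Walsh (1978). Martingales that move tangentially to level sets appear in Larsson & Ruf (2021).

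## B The exponent and the hard models

### B.1 Bounds on the exponent

*Proof of Proposition 2.1.* Since $\nu_1\equiv1$, we have $\sigma_m(1)=\sqrt m$.

Let $c\le m$ and $\theta_c=\arccos c^{-1/2}\le\theta_m$. For $\beta\le\theta_c$,
$$\sqrt{c/m}\;\ell(\beta)\le\sqrt c\cos(\theta_c-\beta)=\cos\beta+T\sin\beta\le1+2T\sin\tfrac\beta2\le\nu_c(\beta).$$
The same chain gives $\nu_c(\theta_c)\ge\sqrt c$, which covers $\beta\ge\theta_c$. Hence $\sigma\le\sqrt{m/c}$.

The ratio $\ell/\nu_c$ equals one at $\beta=0$, where its derivative is $\sqrt{m-1}-T$. Also, $\sigma$ is nonincreasing in $c$. Thus $\sigma=1$ exactly when $c\ge m$.

For the lower bound, first suppose that $\nu_c(\beta)=3$ for some $\beta\le\theta_m$. By Eq. (2), $\sin^2(\beta/2)=1/(3T^2)$, so $T^2>2/3$. Therefore
$$\sin^2\beta=\frac4{3T^2}\Big(1-\frac1{3T^2}\Big)\ge\frac4{3c},$$
and $\ell(\beta)\ge\sqrt m\sin\beta$ gives the claim. Otherwise $\nu_c(\theta_m)\le\min\{3,2c\}\le\sqrt{6c}$. Then $\sigma\ge\sqrt{m/(6c)}$, which is stronger. □

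### B.2 Realizing a construction at any power

We specify a model by splitting each vector $a(h)$ into nonnegative vectors $a(hx)$ that sum to it. This defines probability vectors $Q_i(x\mid h)=a_i(hx)/a_i(h)$, which we call rows. We use two types of prefix.

- **(S)** All rows are permutations of one another.
- **(O)** There are a candidate $j$ and a token $x_0$ such that the rows $i\ne j$ differ only by permutations fixing $x_0$. Moreover, for $i\ne j$, we have $Q_j(x_0\mid h)>Q_i(x_0\mid h)$ and $Q_j(x\mid h)\le Q_i(x\mid h)$ for $x\ne x_0$.

**Lemma B.1** (Balancing by token copies)**.** *Suppose every prefix of a finite tree has type (S) or (O). For every $\alpha\ge1$, there is a balanced model on tokens $(x,r)$ whose normalized laws are $Q_i(x\mid h)\pi_{h,x}(r)$. Here $h$ records only the $x$-components, and the probability vectors $\pi_{h,x}$ do not depend on $i$.*

*Proof.* For $\alpha=1$ no copies are needed. Let $\alpha>1$. At each prefix there are numbers $\omega_x>0$ such that $\sum_x\omega_xQ_i(x\mid h)^{1/\alpha}$ is independent of $i$. For type (S), take $\omega_x=1$. For type (O), take $\omega_x=1$ for $x\ne x_0$ and
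$$\omega_{x_0}=\frac{\sum_{x\ne x_0}\big(Q_i(x\mid h)^{1/\alpha}-Q_j(x\mid h)^{1/\alpha}\big)}{Q_j(x_0\mid h)^{1/\alpha}-Q_i(x_0\mid h)^{1/\alpha}}>0\qquad(i\neq j).$$
Rescale at each prefix so that every $\omega_x\ge1$ and the common sum equals one large constant $S$ throughout the tree.

The sum $\sum_r\pi(r)^{1/\alpha}$ equals $1$ at a point mass and $D^{1-1/\alpha}$ at the uniform law on $D$ points. By continuity we can choose $\pi_{h,x}$ so that it equals $\omega_x$. Set
$$p_i((x,r)\mid h)=\frac{\big(Q_i(x\mid h)\,\pi_{h,x}(r)\big)^{1/\alpha}}S.$$
Each row sums to one, and each power sum equals $S^{-\alpha}$. □

Copies do not help a proposal. If $U\ge0$ is homogeneous of degree $q>1$, Jensen's inequality gives
$$\sum_rg_r^{1-q}\,U(\pi(r)v)\ \ge\ \Big(\sum_rg_r\Big)^{1-q}U(v).\tag{B.1}$$
Thus merging copies cannot increase $\sum_xg(x\mid h)^{1-q}U(a(hx))$. Neither can reassigning the probability of tokens with $a(hx)=0$ to other tokens. Both operations leave $\mathcal E_h^*$ unchanged, so taking $U=|\cdot|^2$ shows that they preserve $c$-accuracy. At any one prefix, we may therefore argue with the unsplit tokens.

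### B.3 The leak-and-return model

*Proof of Theorem 3.1.* Fix $\beta\in(0,\theta_m)$ and omit it from $u_j$ and $\ell$. Write $u_j=d\,e_j+\rho\mathbf 1$, where $\rho=\sin\beta/\sqrt{m-1}>0$ and $d=\cos\beta-\rho>0$. Then $\sum_ju_j=\ell\,\mathbf 1$. Let $0<\epsilon<d$.

*Construction.* The first token splits $a(\varnothing)=\mathbf 1/\sqrt m$ into the $m$ vectors $u_j/(\ell\sqrt m)$. This has type (S). There follow $k$ rounds, each starting at a multiple of some $u_j$. Up to that multiple, the leak step is
$$u_j=\underbrace{\epsilon e_j}_{\text{leak}}+\underbrace{(u_j-\epsilon e_j)}_{\text{stay}}.$$
It has type (O), with $x_0$ the leak token. After a leak, all candidates emit one fixed token until the horizon. After a stay, the return step is
$$u_j-\epsilon e_j=\Big(1-\frac\epsilon d+\gamma\Big)u_j+\gamma\sum_{x\ne j}u_x,\qquad\gamma=\frac{\epsilon\rho}{d\,\ell},$$
with one token for each $u_x$. For $x\ne j$ and $i\ne j$,
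$$Q_j(x\mid h)=\frac{\gamma\rho}{d-\epsilon+\rho}<\gamma\le Q_i(x\mid h).$$
So this step has type (O) with $x_0=j$, and Lemma B.1 applies.

*Target mass.* Let $A$ be the set of continuations that stay in all $k$ rounds. Each round retains a fraction $1-\epsilon/\ell$ of $L$. By symmetry among candidates,
$$Q_i(A)=(1-\epsilon/\ell)^k\qquad\text{for every }i.$$

*Proposal mass.* At a leak step, let $1-g$ be the proposal probability of staying. Merge copies, and assign all remaining probability to the leak token. With $a(h)$ scaled to $u_j$, the resulting error is
$$\frac{|\epsilon e_j-gu_j|^2}{g(1-g)}=\frac{\epsilon}{1-g}\Big(\frac\epsilon g+\frac g\epsilon-2\cos\beta\Big).$$
Evaluating at $g=\epsilon$ gives $\mathcal E_h^*\le2\epsilon(1-\cos\beta)/(1-\epsilon)$. Hence $c$-accuracy implies
$$\frac\epsilon g+\frac g\epsilon-2\cos\beta\le2c_\epsilon(1-\cos\beta),\qquad c_\epsilon=\frac c{1-\epsilon}.$$
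By Eq. (2), $g\ge\epsilon/\nu_{c_\epsilon}(\beta)$. This holds at every leak step, whatever the history, so
$$G(A)\le\big(1-\epsilon/\nu_{c_\epsilon}(\beta)\big)^k.$$

Take $\epsilon=\ell\,(1-\delta^{1/k})$, so that $Q_i(A)=\delta$. As $k\to\infty$, the last bound tends to $\delta^{\ell(\beta)/\nu_c(\beta)}$. Choose $\beta$ so that this limit is below $K\delta^\sigma$, and then take $k$ large. □

## C Derivation of the frontier rule

### C.1 Convexity and monotonicity

**Lemma C.1.** *On the nonnegative orthant, $N=N_c$ is positively homogeneous and subadditive. Both $N$ and $L-N$ are nonnegative and coordinatewise nondecreasing. Moreover,*
$$L(v)\le\sigma N(v)\le\sqrt m\,|v|.$$

*Proof.* Put $\zeta=\sin(\beta/2)$. Then
$$\nu_c=\big(\sqrt{1+T^2\zeta^2}+T\zeta\big)^2,\qquad\ell=1-2\zeta^2+2\sqrt{m-1}\;\zeta\sqrt{1-\zeta^2}.$$
For $0\le\beta\le\theta_m$, the first is convex and nondecreasing in $\zeta$. The second is concave and strictly increasing. So $\nu_c=\psi(\ell)$ for a convex nondecreasing function $\psi$ on $[1,\sqrt m]$.

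By Eq. (3), $\psi(l)\ge l/\sigma$, with equality at $l_*=\ell(\beta_*)$. Let $\varphi$ equal $\psi$ up to $l_*$ and $l/\sigma$ afterwards. The slopes of $\psi$ to the left of $l_*$ are at most $1/\sigma$. Hence $\varphi$ is convex, has slopes in $[0,1/\sigma]$, and satisfies $l/\sigma\le\varphi(l)\le\sqrt m/\sigma$. It is therefore a supremum of lines $\lambda_0+\lambda_1l$ with $\lambda_0,\lambda_1\ge0$.

Since $L(v)/|v|=\ell(\theta_m-\theta(v))$, we obtain
$$N(v)=|v|\,\varphi\big(L(v)/|v|\big)=\sup\big(\lambda_0|v|+\lambda_1L(v)\big).$$
This proves the claims about $N$. Finally, $N(e_i)=1$ gives $N(v+se_i)\le N(v)+s$ for $s\ge0$. Thus $L-N$ is nondecreasing, and it vanishes at the origin. □

### C.2 A pairwise test for accuracy

Consider any rule $g(x\mid h)\propto|a(hx)|R_x$ with $R_x>0$. Let $\gamma_{xx'}\le\pi/2$ be the angle between two nonzero token vectors. Expanding Eq. (1) gives
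$$\mathcal E_h(g)=\frac12\sum_{x,x'}|a(hx)|\,|a(hx')|\Big(\frac{R_x}{R_{x'}}+\frac{R_{x'}}{R_x}-2\cos\gamma_{xx'}\Big).$$
Constant $R_x$ gives $\mathcal E_h^*$. Comparing term by term with Eq. (2), the rule is $c$-accurate whenever
$$R_x/R_{x'}\le\nu_c(\gamma_{xx'})\qquad\text{for all }x,x'.\tag{C.1}$$

*Proof of Proposition 4.1.* Both $\log\nu_c$ and $\log\ell$ are concave and nondecreasing on $[0,\theta_m]$. If $\beta_*$ is interior, their derivatives agree there. So $\log R$ is concave and nondecreasing, and it vanishes at zero. It is therefore subadditive. Also, $R\le\nu_c$.

Take two token vectors whose arguments in Eq. (4) are $\beta\ge\beta'$, and let $\gamma$ be the angle between them. The spherical triangle inequality gives $\beta-\beta'\le\gamma$. Thus
$$1\le\frac{R(\beta)}{R(\beta')}\le R(\beta-\beta')\le\nu_c(\beta-\beta')\le\nu_c(\gamma),$$
which verifies Eq. (C.1). □

### C.3 The coverage potential

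For any proposal, draw $Y\sim G$ and write $\mathbb E_t$ for expectation given $Y_{\le t}$. Put
$$X_t=\frac{a(Y_{\le t})}{G(Y_{\le t})},\qquad F_t=\mathbb E_tX_{t+1}.$$
Then $|X_0|=1$. Because $\sum_xQ_i(x\mid h)\le1$, we have $F_t\le X_t$ coordinatewise.

*Proof of Theorem 4.2.* Under the frontier rule, with $h=Y_{\le t}$,
$$N(X_{t+1})=\frac{\sum_xN(a(hx))}{G(h)}\ \ge\ N(F_t).\tag{C.2}$$
This value does not depend on the sampled token. If $\sigma=1$, then $N=L$, so $L(X_H)\le L(X_0)\le\sqrt m$ and Eq. (5) follows.

Let $\sigma>1$ and $q=\sigma/(\sigma-1)$. For $k>0$, define
$$V(r,l)=(l-r)\min\{1,r/k\}^{q-1}+(r-k)^+,\qquad U(v)=V\big(N(v),L(v)\big).$$
The function $V$ is affine in $l$. For $r\ge k$ it equals $l-k$. For $0<r<k$,
$$\partial_rV=k^{1-q}r^{q-2}\big((q-1)l-qr\big).$$
Hence $V$ is nonincreasing in $r$ on $r\ge l/\sigma$. By Lemma C.1, $U$ is nonnegative and coordinatewise nondecreasing, and $U(v)\ge L(v)-k$. With Eq. (C.2), these facts give
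$$\mathbb E_tU(X_{t+1})=V\big(N(X_{t+1}),L(F_t)\big)\le U(F_t)\le U(X_t).$$

Write $N_0=N(X_0)$. For $k\ge N_0$,
$$\sum_i\sqrt{b_i}\,Q_i(A)=\mathbb E\big[L(X_H)\mathbf 1_A\big]\le kG(A)+U(X_0)\le kG(A)+(\sigma-1)N_0\Big(\frac{N_0}k\Big)^{q-1}.$$
If $G(A)=0$, the left side is zero. Otherwise take $k=N_0G(A)^{-1/q}$. The right side becomes $\sigma N_0G(A)^{1/\sigma}$, and $\sigma N_0\le\sqrt m$. □

## D Estimation and selection

The stratification of SFPS (Anonymous, 2027, Eq. (G.3)) is a Latin hypercube sample of $n$ points in $[0,1)^H$. Each continuation is a fixed function of its own point. We use the following bound of Owen (1997): for $n\ge2$ and square-integrable $f$ on the cube, the Latin hypercube average of $f$ has variance at most $\operatorname{Var}(f)/(n-1)$. Independent sampling obeys the same bound.

*Proof of Theorem 5.1(a).* Let $\bar X$ be the average of the $n$ copies of $X_H$. Then $\|\widehat W-W\|_b=\Gamma|\bar X-\mathbb EX_H|$. Put $Z=L(X_H)/\sqrt m$, so that $|X_H|\le\sqrt m\,Z$. If $\sigma=1$, then $Z\le1$ and the variance bound suffices.

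Otherwise let $q=\sigma/(\sigma-1)$. Applying Eq. (5) to $\{Z>k\}$ gives
$$\mathbb P(Z>k)\le k^{-q},\qquad\mathbb E\big[Z\mathbf 1_{Z>k}\big]\le k^{1-q}.\tag{D.1}$$
Split $X_H$ according to whether $Z\le k$. Apply the variance bound coordinatewise to the bounded part, and the triangle inequality to the other. For $k\ge1$,
$$\frac{\mathbb E|\bar X-\mathbb EX_H|}{\sqrt m}\le\Big(\frac{1+\int_1^k2r^{1-q}\,dr}{n-1}\Big)^{1/2}+2k^{1-q}.$$
Taking $k=n^{1/q}$ gives all three rates.

For uniform $b$, the $i$th coordinate of $\mathbb EX_H$ is $B_i/(\Gamma\sqrt m)$. A wrong choice therefore requires $|\bar X-\mathbb EX_H|\ge\delta/\sqrt{2m}$. Markov's inequality finishes the proof. □

*Proof of Theorem 5.1(b).* Take the balanced model and the set $A$ of Theorem 3.1, with target mass $2\delta$ and $K=2$. Append one position. In model $J$, every candidate emits a fixed token there, with one exception: after a prefix in $A$, the candidates $i\ne J$ use a law with power sum $1/2$. Such a law exists because $\alpha>1$. Then $\kappa_H=1$, $B_J=\Gamma$, and $B_i=(1-\delta)\Gamma$ for $i\ne J$.

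By a union bound, some sampled prefix lies in $A$ with probability at most $2n(2\delta)^\sigma$. On the complementary event, the observations are identical in all $m$ models. The success probability averaged over $J$ is thus at most $1/m+2n(2\delta)^\sigma$. □

## E The weak-evidence limit

This appendix proves Theorem 6.1.

### E.1 The angular equation

For $q>1$, define
$$\mathcal D_s\phi=\phi''+q\phi+(q-1)\big(2s\phi'+qs^2\phi\big).$$
Let $\phi_\mu$ solve
$$\min_{|s|\le T}\mathcal D_s\phi_\mu=\mu,\qquad\phi_\mu(0)=1,\quad\phi_\mu'(0)=0.\tag{E.1}$$
This expresses $\phi_\mu''$ as a globally Lipschitz function of $(\phi_\mu,\phi_\mu')$. The solution is therefore unique, of class $C^2$, and continuous in $\mu$.

Write $\phi=\phi_0$. While $\phi>0$, the function $z=-\phi'/\phi$ satisfies
$$z'=z^2+q+(q-1)\min_{|s|\le T}(qs^2-2sz)\ \ge\ q+z^2/q.$$
Up to $\theta=\arctan T$, the solution is $z=q\tan\theta$, with minimizer $s=\tan\theta$. Afterwards the minimizer is $T$. Then $y=z-(q-1)T$ starts at $T$ and solves $y'=y^2+1+c(q-1)$.

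Thus $z$ blows up at $\Theta=\Theta(q,c)$, which is the first zero of $\phi$. By uniqueness, this zero is simple. The displayed inequality says that $\arctan(z/q)$ has derivative at least one, so
$$\theta\ \le\ \arctan\big(z(\theta)/q\big)\ \le\ \frac\pi2-(\Theta-\theta),\qquad0\le\theta<\Theta.\tag{E.2}$$

### E.2 Lower bound for every $\eta>0$

Let $q>q^\circ$, so that $\Theta<\theta_m$. Fix $\mu>0$ small enough that $\phi_\mu$ has its first zero at some $\theta_1<\theta_m$. Let $\Delta=\theta_1/k$ for a large integer $k$. Write $w_j(\theta)=u_j(\theta_m-\theta)$, a unit vector at angle $\theta$ from $\mathbf 1$.

*Construction.* Each state is a multiple of some $w_j(\theta)$ with $\theta\in\{0,\Delta,\dots,\theta_1\}$. At $\theta=0$ and at $0<\theta<\theta_1$, respectively, use the splits
$$\frac{\mathbf 1}{\sqrt m}=\sum_j\frac{w_j(\Delta)}{m\cos\Delta},\qquad w_j(\theta)=\frac{w_j(\theta+\Delta)}{2\cos\Delta}+\frac{w_j(\theta-\Delta)}{2\cos\Delta}.$$
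At $\theta_1$, all candidates emit one fixed token.

The first split has type (S). The second has type (O), since the outward token has probability above $1/2$ for candidate $j$ and below $1/2$ for the others. Lemma B.1 gives a balanced model for every $H$. The coordinates of all these unit vectors are bounded below independently of $\Delta$. Token likelihood ratios are therefore $1+O(\Delta)$, and the model is $\eta$-weak for large $k$.

*Moment growth.* Fix any $c$-accurate proposal. Let $U(v)=|v|^q\phi_\mu(\theta(v))$, which is nonnegative on all states. By Eq. (B.1), it suffices to bound $\mathbb E_tU(X_{t+1})$ from below with unsplit tokens.

At an interior state, let the outward and inward probabilities be $(1-\xi)/2$ and $(1+\xi)/2$. Accuracy reads
$$\frac{\sec^2\Delta}{1-\xi^2}-1\le c\tan^2\Delta.$$
Equivalently, $(1-\xi^2)^{-1}\le1+T^2\sin^2\Delta$. So $\xi=s\Delta$ with $|s|\le T$. Taylor's theorem gives, uniformly in $\theta$ and $s$,
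$$\begin{aligned}\frac{\mathbb E_tU(X_{t+1})}{|X_t|^q}&\ge\frac{\sec^q\Delta}2\Big[(1-\xi)^{1-q}\phi_\mu(\theta+\Delta)+(1+\xi)^{1-q}\phi_\mu(\theta-\Delta)\Big]\\&=\phi_\mu(\theta)+\frac{\Delta^2}2\,\mathcal D_s\phi_\mu(\theta)+o(\Delta^2).\end{aligned}$$
At $\theta=0$, Jensen's inequality bounds the same ratio below by
$$\sec^q\Delta\;\phi_\mu(\Delta)=1+\mu\Delta^2/2+o(\Delta^2).$$
For large $k$, Eq. (E.1) makes both bounds at least $\phi_\mu(\theta)+\mu\Delta^2/4$.

Since $U$ vanishes at $\theta_1$, there is a constant $\lambda>1$ with $\mathbb E_tU(X_{t+1})\ge\lambda U(X_t)$ at every state. Hence $\mathbb E|X_H|^q\to\infty$ as $H\to\infty$, uniformly over $c$-accurate proposals.

*Conclusion.* Suppose coverage held with some $\tau\in(1,\sigma_m^\circ(c))$. As in Eq. (D.1), it would give $\mathbb P(Z>r)\le(C/r)^{\tau/(\tau-1)}$ at every horizon. This would bound $\mathbb E|X_H|^q$ for $q^\circ<q<\tau/(\tau-1)$, a contradiction. So $\sigma_m(c,\eta)\ge\sigma_m^\circ(c)$.

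### E.3 Upper bound as $\eta\to0$

Let $1<q<q^\circ$. If $c>1$, choose $c'\in(1,c)$ with $\Theta(q,c')>\theta_m$. If $c=1$, take $c'=1$. In this subsection, $\phi$, $z$, and $\Theta$ refer to $c'$, and $T'=\sqrt{c'-1}$. Put $s(\theta)=\min\{\tan\theta,T'\}$ and
$$N(v)=|v|\exp\Big(-\int_0^{\theta(v)}s\Big),\qquad U_0(v)=|v|^q\phi(\theta(v)),\qquad U(v)=U_0(v)-\mu|v|^q,$$
where $\mu>0$ will be small. Use the rule $g(x\mid h)\propto N(a(hx))$.

Away from the origin, $U$ is $C^2$ and $N$ has a locally Lipschitz gradient. This includes the axis $\theta=0$. If $T'>0$, then near the axis $N=L/\sqrt m$ and $U_0=N^q$. If $T'=0$, then $N=|\cdot|$ and $\phi=\cos(\sqrt q\,\theta)$, which is smooth in $\cos\theta$.

*Accuracy.* In an $\eta$-weak model, every nonzero $a(hx)$ is within angle $O(\eta)$ of $a(h)$. For two tokens at angle $\gamma$, the ratio in Eq. (C.1) is at most $e^{T'\gamma}$. If $c=1$, this equals $\nu_c(\gamma)$. If $c>1$, it is at most $\nu_c(\gamma)$ for small $\gamma$, because $\log\nu_c(\gamma)=T\gamma+O(\gamma^3)$. The rule is thus $c$-accurate for small $\eta$.

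*Monotonicity.* Let $u\ge0$ be a unit vector with $\theta=\theta(u)>0$. The direction of increasing angle is $\hat\theta=(u\cos\theta-\mathbf 1/\sqrt m)/\sin\theta$, and $\nabla U_0(u)=\phi\,(qu-z\hat\theta)$.

Put $\beta=\theta_m-\theta$. The spherical triangle inequality gives $u_i\le\cos\beta$, and Eq. (E.2) gives $q-z\cot\theta\le0$. Therefore
$$\frac{\partial_iU_0(u)}{\phi}=(q-z\cot\theta)u_i+\frac{z\cos\theta_m}{\sin\theta}\ \ge\ q\cos\beta-z\sin\beta\ \ge\ q\sin(\Theta-\theta_m)>0.$$
The second inequality uses the upper bound in Eq. (E.2). The estimate extends to $\theta=0$ by continuity. Since $\phi$ is positive on $[0,\theta_m]$, we can fix $\mu$ so that $U$ is coordinatewise nondecreasing and $U(v)\ge\mu|v|^q$ on the orthant.

*Concavity along level sets of $N$.* The gradient $\nabla N(u)$ is parallel to $u-s(\theta)\hat\theta$. Its orthogonal complement is spanned by $\hat\theta+s(\theta)u$ and the vectors orthogonal to both $u$ and $\mathbf 1$.

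Along the first vector, the second derivative of $U_0$ is $\mathcal D_{s(\theta)}\phi=0$. Along a unit vector of the second kind, it is $\phi\,(q-z\cot\theta)\le0$. Mixed derivatives vanish by reflection symmetry. The Hessian of $|v|^q$ is positive definite. Hence there are constants $\mu',C>0$ such that, for every nonnegative unit vector $u$ and every $v$,
$$D^2U(u)[v,v]\le-\mu'|v|^2+C\langle\nabla N(u),v\rangle^2.\tag{E.3}$$

*The supermartingale.* By homogeneity, assume $|F_t|=1$. Put $v=X_{t+1}-F_t$, so that $\mathbb E_tv=0$. All possible values of $X_{t+1}$ have the same value of $N$, and their directions differ by $O(\eta)$. Hence $|v|=O(\eta)$.

Expand $N(F_t+v)$ to first order and subtract its conditional mean. This gives
$$\langle\nabla N(F_t),v\rangle=O\big(|v|^2+\mathbb E_t|v|^2\big).$$
The conditional mean square of the left side is therefore $O(\eta^2)\,\mathbb E_t|v|^2$. By Taylor's theorem and Eq. (E.3),
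$$\mathbb E_tU(X_{t+1})-U(F_t)\le\big(-\mu'/2+o(1)\big)\,\mathbb E_t|v|^2.$$
The $o(1)$ term tends to zero with $\eta$, uniformly over models and prefixes, by compactness of the nonnegative unit sphere.

For small $\eta$, monotonicity now gives $\mathbb E_tU(X_{t+1})\le U(F_t)\le U(X_t)$. So $\mathbb E|X_H|^q\le1/\mu$ at every horizon. Hölder's inequality yields
$$\bar Q(A)\le\mathbb E\big[|X_H|\mathbf 1_A\big]\le\mu^{-1/q}\,G(A)^{1-1/q}.$$
Thus $\sigma_m(c,\eta)\le q/(q-1)$ for small $\eta$. Letting $q\uparrow q^\circ$ proves the limit.

### E.4 Size of the limiting exponent

For $y\ge T$, we have $y^2+1+c(q^\circ-1)\le q^\circ(y^2+1)$. Subtracting Eq. (6) at $q^\circ$ from its value at $q=1$ gives
$$\frac1{\sqrt{m-1}}\ge\frac\pi2-\theta_m\ge\frac c{\sigma_m^\circ(c)}\int_T^\infty\frac{dy}{(1+y^2)^2}\ge\frac c{\sigma_m^\circ(c)}\int_T^\infty\frac{y\,dy}{(1+y^2)^{5/2}}=\frac1{3\sqrt c\;\sigma_m^\circ(c)}.$$
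This is the stated lower bound. Finally, $\Theta(q,1)=\pi/(2\sqrt q)$, so $q^\circ=(\pi/(2\theta_m))^2$ when $c=1$. This completes the proof of Theorem 6.1. □
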